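# Short Proofs and a Correction for $\ell_{1/2}$-Regularized Quadratic Programs with Assignment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the $\ell_{1/2}$-regularized relaxation of quadratic programs with assignment constraints, and the alternating direction method of multipliers (ADMM) proposed for it by Xie, Gu and Liu. Their main results are an equivalence theorem and a global convergence theorem. We give a short, self-contained proof of the first under a weaker condition on the regularization parameter. The second is false as stated: a run satisfying its hypotheses can stop at a fractional matrix. We therefore prove a corrected version. If the multipliers are bounded and the penalty parameter is large relative to their bound, the iterates converge to a Karush–Kuhn–Tucker (KKT) point. The limit is an assignment matrix if and only if the first iterate has exactly one nonzero entry in each row.

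**Key words.** $\ell_{1/2}$ regularization; exact penalty; ADMM; assignment constraints

**MSC codes.** 90C26, 90C30, 65K05

## 1. Introduction

Let $n=bm$ with $b,m$ positive integers, let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $G\in\mathbb R^{n\times m}$. We study the problem

$$\min_{X\in\mathcal F_1}\ f(X):=\tfrac12\langle X,AX\rangle+\langle G,X\rangle, \tag{1.1}$$

where

$$\mathcal Y=\{Y\in\mathbb R^{n\times m}\mid Y\mathbf 1_m=\mathbf 1_n,\ \mathbf 1_n^\top Y=b\,\mathbf 1_m^\top\},\qquad \mathcal F_1=\mathcal Y\cap\{0,1\}^{n\times m}.$$

An element of $\mathcal F_1$, called an assignment matrix, divides $n$ objects into $m$ groups of equal size. Xie, Gu and Liu [13] pass to the polytope $\mathcal F_2=\mathcal Y\cap[0,1]^{n\times m}$ and consider, for $\eta>0$,

$$\min_{X\in\mathcal F_2}\ F(X):=f(X)+\eta\sum_{i,j}\sqrt{X_{ij}}. \tag{1.2}$$

They solve (1.2) by applying ADMM, with penalty parameter $\beta$, to the split form

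$$\min_{0\le X\le1,\ Y\in\mathcal Y}\ \tfrac12\langle X,AY\rangle+\langle G,Y\rangle+\eta\sum_{i,j}\sqrt{X_{ij}}\qquad\text{s.t.}\quad Y=X. \tag{1.3}$$

Their equivalence theorem [13, Theorem 3.3] states that (1.1) and (1.2) have the same local and global minimizers when $\eta>4\|A\|_\infty$. Their global convergence theorem [13, Theorem 5.7] states that, if the multipliers are bounded and $\beta,\eta$ are large, the iterates converge to a local minimizer of (1.1).

Exact concave penalties go back to Raghavachari [10]. The closest predecessor of the equivalence theorem is due to Jiang, Liu and Wen [7, Theorems 3.2 and 3.5], who treat permutation matrices. Their proof combines strong concavity on the whole polytope, Birkhoff's theorem, estimates along the segments joining a vertex to all other vertices, and a convex hull argument. The proof in [13] follows that plan and adds a Hessian computation on a cycle. Ours needs one second derivative and one inequality.

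The convergence analysis in [13] adapts the restricted prox-regularity framework of Wang, Yin and Zeng [12]. More recently, Xie, Yang and Li [14] proved local convergence of ADMM with a polyhedral convex nonsmooth term. Lin, Yang, Chen and Ma [9] proved global convergence with a Lipschitz, prox-regular term under a subtransversality condition. The square root belongs to neither class. Our argument uses no prox-regularity and no descent estimate for the augmented Lagrangian.

The contributions of this paper are the following.

1. We prove the equivalence theorem in full, with a smaller threshold for $\eta$ (Theorem 3.1).
2. We show that the global convergence theorem cannot be proved as stated, because it is false (Proposition 5.1). The claim that all KKT points are binary [13, Theorem 3.4] also fails.
3. We prove convergence of the whole sequence for large $\beta$, and determine exactly when the limit is an assignment matrix (Theorem 5.3). In that case the short Proposition 5.2 already gives the result.

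Section 2 collects two elementary facts, and section 3 treats the model. Section 4 recalls the algorithm, section 5 analyzes it, and section 6 concludes.

## 2. Mathematical Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\operatorname{supp}X$ for the set of positions of the nonzero entries of $X$. Let $\mathcal T$ be the space of matrices whose row and column sums are zero, and let $P$ be the orthogonal projection onto $\mathcal T$. Thus $\mathcal Y$ is a translate of $\mathcal T$, and every matrix with equal columns lies in $\mathcal T^\perp$.

**Definition 2.1.** A matrix $X\in\mathcal F_2$ is a *KKT point* of (1.2) if there is $Z\in\mathcal T^\perp$ such that the numbers

$$M_{ij}=-(AX+G+Z)_{ij}-\frac{\eta}{2\sqrt{X_{ij}}},\qquad (i,j)\in\operatorname{supp}X,$$

are nonnegative and vanish whenever $X_{ij}<1$.

This is condition (4.9) of [13] written out. That condition places no restriction on zero entries.

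The first fact is the familiar gap property of half thresholding [15], here on an interval.

**Proposition 2.2.** *Let $\beta>0$, $r\in\mathbb R$, and $\varphi(t)=\frac\beta2(t-r)^2+\eta\sqrt t$ on $[0,1]$.*

1. *If $x>0$ minimizes $\varphi$, then $\beta(r-x)\ge \eta/(2\sqrt x)$. If also $x<1$, then equality holds and $\beta x^{3/2}\ge\eta$.*
2. *If $0<x<1$, $\beta(r-x)=\eta/(2\sqrt x)$ and $\beta x^{3/2}>\eta$, then $x$ is the unique minimizer.*

*Proof.* A positive minimizer satisfies $\varphi'(x)\le0$, with equality if $x<1$. Whenever $\varphi'(x)=0$,

$$\varphi(t)-\varphi(x)=\tfrac12(\sqrt t-\sqrt x)^2\Big(\beta(\sqrt t+\sqrt x)^2-\frac{\eta}{\sqrt x}\Big).$$

Taking $t=0$ completes part 1. The last factor increases with $t$, which gives part 2. ∎

The second fact concerns the Douglas–Rachford map of two subspaces. It is known in a sharper form [1].

**Proposition 2.3.** *Let $\Pi$ be an orthogonal projection on $\mathbb R^{n\times m}$, and let $K$ be the orthogonal projection onto $\operatorname{ran}P\cap\operatorname{ran}\Pi$. Set*

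$$\Gamma=\Pi P+(I-\Pi)(I-P),\qquad \mathcal W=\{W\mid \Pi PW=PW,\ \Pi(I-P)W=0\}.$$

*Then $K\Gamma=K$, and the maps $P$, $\Pi(2P-I)$ and $K$ agree on $\mathcal W$. Moreover, there is $\rho<1$ with $\operatorname{dist}(\Gamma Z,\mathcal W)\le\rho\operatorname{dist}(Z,\mathcal W)$ for all $Z$.*

*Proof.* Since $K\Pi=KP=K$, we have $K\Gamma=K$. For $W\in\mathcal W$, the matrix $PW$ lies in both ranges, so $KW=KPW=PW=\Pi(2P-I)W$. Also $\Gamma W=W$. For $Z\notin\mathcal W$,

$$\|\Gamma Z\|^2=\|\Pi PZ\|^2+\|(I-\Pi)(I-P)Z\|^2<\|Z\|^2 .$$

By compactness, $\rho=\max\{\|\Gamma Z\|\mid Z\perp\mathcal W,\ \|Z\|\le1\}<1$. Splitting $Z$ along $\mathcal W\oplus\mathcal W^\perp$ gives the last claim. ∎

## 3. $\ell_{1/2}$-regularized model

Define

$$\delta(A)=\max_{i,l}\,(A_{ii}+A_{ll}-2A_{il}).$$

Then $\delta(A)\le2\lambda_{\max}(A)\le2\|A\|_\infty$, and also $\delta(A)\le4\max_{i,l}|A_{il}|$. Hence the next theorem contains [13, Theorem 3.3], whether $\|A\|_\infty$ is read as the induced or the entrywise norm.

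The cycle in its proof is the classical device for transportation polytopes [11], and is also used in [13]. The infinite slope of the penalty at zero was exploited in [6, 7].

**Theorem 3.1 (Equivalence).** *If $\eta>\delta(A)/\sqrt2$, then:*

1. *The local minimizers of (1.2) are exactly the points of $\mathcal F_1$, that is, the local minimizers of (1.1).*
2. *Problems (1.1) and (1.2) have the same global minimizers.*

*Proof.* Let $X\in\mathcal F_2\setminus\mathcal F_1$, and join row $i$ to column $j$ whenever $0<X_{ij}<1$. Row and column sums are integers, so no vertex of this bipartite graph has degree one. It therefore contains a cycle, say through $s$ rows and $s$ columns. Let $D$ be $+1$ and $-1$ alternately along the cycle, and $0$ elsewhere. Then $X+tD\in\mathcal F_2$ for small $|t|$.

Each nonzero column of $D$ is a difference of two coordinate vectors, so $\langle D,AD\rangle\le s\,\delta(A)$. Each row of the cycle carries two entries $u,v$ of $X$ with $u+v\le1$, so $u^{-3/2}+v^{-3/2}\ge4\sqrt2$ by convexity. Hence

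$$\frac{d^2}{dt^2}F(X+tD)\Big|_{t=0}\le s\big(\delta(A)-\sqrt2\,\eta\big)<0,$$

and $X$ is not a local minimizer.

Next let $\bar X\in\mathcal F_1$ and $X\in\mathcal F_2$, and let $t$ be the sum of the entries of $X$ outside $\operatorname{supp}\bar X$. The other entries sum to $n-t$, and $\sum_{i,j}|X_{ij}-\bar X_{ij}|=2t$. Using $\sqrt u\ge u$ on $\operatorname{supp}\bar X$ and subadditivity of the square root elsewhere, we get $\sum_{i,j}\sqrt{X_{ij}}\ge n-t+\sqrt t$. If $L$ is a Lipschitz constant of $f$ on $\mathcal F_2$ for the entrywise $\ell_1$ norm, then

$$F(X)-F(\bar X)\ge\eta\sqrt t-(\eta+2L)\,t .$$

This is positive for small $t>0$, so $\bar X$ is a strict local minimizer. Every point of the finite set $\mathcal F_1$ is locally optimal for (1.1), which proves part 1.

Finally, $F$ attains its minimum on the compact set $\mathcal F_2$, and by part 1 it does so only on $\mathcal F_1$. There $F=f+\eta n$, which proves part 2. ∎

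**Remark 3.2.** The constant $1/\sqrt2$ cannot be lowered. For $n=m=2$ and $G=0$, the set $\mathcal F_2$ is a segment whose midpoint is stationary by symmetry. The second derivative above equals $2(\delta(A)-\sqrt2\eta)$ there. So the midpoint is a local minimizer when $\eta<\delta(A)/\sqrt2$.

**Remark 3.3.** No threshold makes all KKT points binary. Suppose $m\ge2$ and the columns of $G$ are equal, as in the mini-batch application of [13]. At $\hat X=\frac1m\mathbf 1_n\mathbf 1_m^\top$, the gradient of $F$ has equal columns and thus lies in $\mathcal T^\perp$. So $\hat X$ is a fractional KKT point for every $\eta$, contrary to [13, Theorem 3.4]. The proof given there bounds the sum of the square roots of the fractional entries by $n$, whereas at $\hat X$ this sum is $n\sqrt m$.

## 4. ADMM Algorithm

Put $H=A/2$. Starting from an arbitrary $Y^0$ and $\Lambda^0=0$, the algorithm of [13] computes, for $k\ge1$,

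$$
\begin{aligned}
R^k&=Y^{k-1}+\beta^{-1}(\Lambda^{k-1}-HY^{k-1}),&
X^k_{ij}&\in\operatorname*{argmin}_{0\le t\le1}\ \tfrac\beta2(t-R^k_{ij})^2+\eta\sqrt t,\\
B^k&=X^k-\beta^{-1}(\Lambda^{k-1}+HX^k+G),&
Y^k&=\operatorname{proj}_{\mathcal Y}(B^k),\\
\Lambda^k&=\Lambda^{k-1}+\beta(Y^k-X^k).
\end{aligned}\tag{4.1}
$$

Ties may be broken in any way. The definitions of $B^k$ and $\Lambda^k$ give

$$\Lambda^k+HX^k+G=\beta(Y^k-B^k)\in\mathcal T^\perp. \tag{4.2}$$

Eliminating $\Lambda^k$ with (4.2) yields, for $k\ge1$,

$$
\begin{aligned}
R^{k+1}&=2Y^k-B^k-\beta^{-1}\big(H(X^k+Y^k)+G\big),\\
B^{k+1}&=B^k+X^{k+1}-Y^k-\beta^{-1}H(X^{k+1}-X^k).
\end{aligned}\tag{4.3}
$$

This is the usual Douglas–Rachford form of ADMM [5], with extra terms of order $1/\beta$.

## 5. Theoretical Analysis

We keep the standing assumption of [13] and give its bound a name.

**Assumption 1.** $\|\Lambda^k\|\le E$ for all $k$.

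Theorem 5.7 of [13] has two further hypotheses. The first is

$$\eta>\tfrac{2}{\sqrt2-1}\sqrt n\,\big(\|G\|+\sqrt n\|A\|\big). \tag{5.1}$$

The second is a lower bound on $\beta$ in terms of $\|A\|$ and two constants. One is a constant $\kappa$ in an upper estimate of $\|\Lambda^{k+1}-\Lambda^k\|$ for $k\ge1$. The other is a prox-regularity constant $\gamma$, determined by a bound on the subgradients $\beta(R^k-X^k)$. The theorem concludes that $X^k$ converges to a local minimizer of (1.1), in particular to a point of $\mathcal F_1$.

### 5.1. A counterexample

**Proposition 5.1.** *Let $n=m=4$, $A=I$, $G=0$ and $\eta>0$. Let $U$ be the all-ones matrix, and put $\tau=\eta+\frac18$. For every sufficiently large $\beta$, there is $Y^0$ such that $\Lambda^k=\tau U$ for all $k\ge1$ and $X^k=U/4$ for all $k\ge2$.*

*Proof.* Put $a=\frac14-\tau/\beta$, and take $\beta$ so large that $a\ge\frac18$ and $\beta a^{3/2}>\eta$. Choose

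$$Y^0=\Big(1-\frac1{2\beta}\Big)^{-1}\Big(a+\frac{\eta}{2\beta\sqrt a}\Big)U .$$

Then $X^1=aU$ by Proposition 2.2(2). Every multiple of $U$ projects onto $\mathcal Y$ at $U/4$, so $Y^1=U/4$ and $\Lambda^1=\tau U$.

Now $R^2=(\frac14+\eta/\beta)U$, and Proposition 2.2(2) gives $X^2=U/4$. Hence $(Y^2,\Lambda^2)=(Y^1,\Lambda^1)$, and the second iteration repeats forever. ∎

With $\eta=40$, condition (5.1) holds. The multipliers and the subgradients $\beta(R^k-X^k)$ are bounded independently of $\beta$, so $\gamma$ can be fixed independently of $\beta$. Any $\kappa>0$ is admissible, because $\Lambda^{k+1}=\Lambda^k$ for $k\ge1$. Thus all hypotheses of [13, Theorem 5.7] hold for large $\beta$, yet the limit is infeasible for (1.1).

Even the convergence part of that theorem needs a new proof. In [13, Proposition 5.3], $\kappa$ is obtained from the Hausdorff distance between truncated normal cones of $\mathcal Y$. These cones all coincide, so their distance says nothing about two selected normal vectors.

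### 5.2. Convergence proof

From now on $\beta\ge1$. The constants $c$, $C$, $\beta_0$, and those implicit in $O(\cdot)$, depend only on $n,m,A,G,\eta$ and $E$. Let $S$ be the set of positions of those nonzero entries of $X^1$ that share their row with another nonzero entry.

The gap in Proposition 2.2 is a standard tool for showing that supports eventually stabilize [2], and first-order lower bounds on nonzero entries go back to [3]. Here the row sums force the support to be constant from the start.

**Proposition 5.2 (Constant support).** *There are $c>0$ and $\beta_0$ such that, under Assumption 1 and for $\beta\ge\beta_0$:*

1. *$\operatorname{supp}X^k=\operatorname{supp}X^1$ for all $k\ge1$.*
2. *For $k\ge2$, all nonzero entries of $X^k$ are at least $c$, and those in $S$ are less than $1$.*
3. *$\sum_k(1-X^k_{ij})<\infty$ for every $(i,j)\in\operatorname{supp}X^1\setminus S$.*

*Proof.* Let $k\ge1$. The multiplier update gives $Y^k=X^k+O(1/\beta)$. Hence every row of $X^k$ sums to $1+O(1/\beta)$, and $R^{k+1}=X^k+O(1/\beta)$. By Proposition 2.2(1),

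$$X^{k+1}_{ij}\le\max\{R^{k+1}_{ij},0\}\le X^k_{ij}+O(1/\beta).$$

The entries of $X^{k+1}-X^k$ are therefore at most $O(1/\beta)$, and they sum to $O(1/\beta)$. It follows that $X^{k+1}-X^k=O(1/\beta)$. On the other hand, every nonzero entry of an iterate is at least $\min\{1,(\eta/\beta)^{2/3}\}$. For large $\beta$, no entry can cross this gap, which proves part 1.

We also obtain $\beta(R^{k+1}-X^{k+1})=O(1)$. By Proposition 2.2(1), the nonzero entries of $X^{k+1}$ are at least some $c>0$. Those in $S$ are then at most $1-c+O(1/\beta)$, which proves part 2.

Finally, if $(i,j)$ is the only nonzero position in its row, summing the multiplier updates over that row gives

$$\beta\sum_{k=1}^N(1-X^k_{ij})=\sum_{l}\Lambda^N_{il}\le\sqrt m\,E .$$

The terms on the left are nonnegative, and part 3 follows. ∎

This already settles every run, in this range of $\beta$, for which the conclusion of [13, Theorem 5.7] is true. If $S\ne\emptyset$, part 2 excludes a limit in $\mathcal F_1$. If $S=\emptyset$, parts 1 and 3 show that $X^k$ converges to a binary matrix $X^*$. Moreover, $\frac1N\sum_{k\le N}(Y^k-X^k)=\Lambda^N/(\beta N)\to0$, so $X^*\in\mathcal Y$ and hence $X^*\in\mathcal F_1$.

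The next theorem shows that the iterates also converge when $S\neq\emptyset$. We linearize the iteration on the fixed support, as is done for convex problems in [4, 8]. The linearization contracts the distance to $\mathcal W$. Concavity makes the remaining component expand, and boundedness then forces that component to be small.

**Theorem 5.3 (Global Convergence).** *Let $\eta>4\lambda_{\max}(A)$. There is $\beta_0$ such that, under Assumption 1 and for $\beta\ge\beta_0$, the sequences $X^k$ and $Y^k$ converge to a KKT point $X^*$ of (1.2), and $\operatorname{supp}X^*=\operatorname{supp}X^1$. The limit is a local minimizer of (1.1) if and only if $X^1$ has exactly one nonzero entry in each row.*

*Proof.* For $k\ge1$, let

$$x^k=X^{k+1}-X^k,\qquad y^k=Y^{k+1}-Y^k,\qquad z^k=B^{k+1}-B^k,$$

so that $y^k=Pz^k$. Put $\sigma_N=\sum_{k=1}^N(\|x^k\|+\|y^k\|)$. We will show that $\sigma_N$ is bounded. Write $u^k=O_\Sigma(\beta^{-j})$ if

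$$\sum_{k=1}^N\|u^k\|\le C\beta^{-j}\sigma_N+C'\qquad\text{for all }N,$$

where $C'$ may depend on the run but not on $N$. Since $X^k$ is bounded, $x^{k+1}=O_\Sigma(1)$.

Let $\Pi$ set the entries outside $S$ to zero, and take $K,\Gamma,\mathcal W,\rho$ from Proposition 2.3. There are finitely many possible sets $S$, so one $\rho<1$ serves for all of them.

*Step 1: linearization.* For $k\ge2$ and $(i,j)\in S$, Propositions 2.2 and 5.2 give

$$X^k_{ij}=R^k_{ij}-\frac{\eta}{2\beta}(X^k_{ij})^{-1/2}.$$

By the mean value theorem, for $k\ge1$,

$$\Pi x^{k+1}=\Pi(R^{k+2}-R^{k+1})+\beta^{-1}J_kx^{k+1},$$

where $J_k$ multiplies each entry in $S$ by a number in $[\frac\eta4,\frac\eta4c^{-3/2}]$, and the other entries by $0$. Taking differences in (4.3), we obtain

$$x^{k+1}=\Pi(2P-I)z^k+e^k,\qquad z^{k+1}=\Gamma z^k+g^k, \tag{5.2}$$

with

$$
\begin{aligned}
e^k&=\beta^{-1}\big(J_kx^{k+1}-\Pi H(x^k+y^k)\big)+(I-\Pi)x^{k+1},\\
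g^k&=e^k-\beta^{-1}H(x^{k+1}-x^k).
\end{aligned}
$$

The sequence $(I-\Pi)x^{k+1}$ is absolutely summable by Proposition 5.2. Hence $e^k$ and $g^k$ are $O_\Sigma(\beta^{-1})$.

*Step 2: contraction.* The numbers $d_k=\operatorname{dist}(z^k,\mathcal W)$ satisfy $d_{k+1}\le\rho d_k+\|g^k\|$. Summing gives $d_k=O_\Sigma(\beta^{-1})$. Let $q^k=Kz^k=Ky^k$, which is a bounded sequence. Since $P$, $\Pi(2P-I)$ and $K$ agree on $\mathcal W$,

$$y^k=q^k+O_\Sigma(\beta^{-1}),\qquad x^{k+1}=q^k+O_\Sigma(\beta^{-1}). \tag{5.3}$$

*Step 3: expansion.* Apply $K$ to the second equation in (5.2), and use $K\Gamma=K\Pi=K$ and (5.3). This gives

$$
\begin{aligned}
q^{k+1}&=q^k+\beta^{-1}K\big(J_kx^{k+1}-H(x^{k+1}+y^k)\big)\\
&=q^k+\beta^{-1}K(J_k-A)q^k+w^k,\qquad w^k=O_\Sigma(\beta^{-2}).
\end{aligned}
$$

Let $\mu=\eta/4-\lambda_{\max}(A)>0$. The matrix $q^k$ is supported in $S$ and fixed by $K$. Taking the inner product with $q^k$ therefore yields

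$$(1+\mu/\beta)\|q^k\|\le\|q^{k+1}\|+\|w^k\| .$$

Summing, we get $\frac\mu\beta\sum_{k\le N}\|q^k\|\le\|q^{N+1}\|+\sum_{k\le N}\|w^k\|$, so $q^k=O_\Sigma(\beta^{-1})$. By (5.3), $\sigma_N\le C\beta^{-1}\sigma_N+C'$. For $\beta\ge2C$, this bounds $\sigma_N$.

*Step 4: the limit.* Both $X^k$ and $Y^k$ now converge. Their limits coincide, because $\Lambda^N=\beta\sum_{k\le N}(Y^k-X^k)$ is bounded. The common limit $X^*$ lies in $\mathcal F_2$, and it has the support of $X^1$ by Proposition 5.2.

Let $\Lambda^*$ be a cluster point of $\Lambda^k$. By (4.2), $Z^*=-(\Lambda^*+HX^*+G)$ lies in $\mathcal T^\perp$. Along the corresponding subsequence,

$$\beta(R^{k+1}-X^{k+1})\to\Lambda^*-HX^*=-(AX^*+G+Z^*). \tag{5.4}$$

Passing to the limit in Proposition 2.2(1) shows that $X^*$ is a KKT point.

Finally, a matrix in $\mathcal F_2$ belongs to $\mathcal F_1$ exactly when each of its rows has one nonzero entry, and every point of $\mathcal F_1$ is a local minimizer of (1.1). ∎

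**Remark 5.4.** Condition (5.1) implies $\eta>4\lambda_{\max}(A)$. As in [13], the threshold for $\beta$ depends on a bound for the run, and that bound may itself depend on $\beta$. We do not claim that $\beta_0$ is numerically smaller than the threshold there. Runs in which the support changes are not covered.

### 5.3. Finite-step termination property

The corresponding result of [13] relies on the limit being binary. Once that is assumed, it follows quickly.

**Corollary 5.5.** *In Theorem 5.3, suppose that $X^*\in\mathcal F_1$. Then $\Lambda^k$ converges. If the multipliers $M^*_{ij}$ associated with $Z^*$ are positive whenever $X^*_{ij}=1$, then $X^k=X^*$ for all large $k$.*

*Proof.* By (4.2), $P\Lambda^k$ converges. Since $Y^k-X^*\in\mathcal T$,

$$(I-P)(\Lambda^k-\Lambda^{k-1})=\beta(I-P)(X^*-X^k),$$

which is absolutely summable by Proposition 5.2. So $\Lambda^k$ converges, and (5.4) holds along the whole sequence.

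Entries outside $\operatorname{supp}X^*$ are always zero. If an entry in $\operatorname{supp}X^*$ were below $1$ infinitely often, the equality in Proposition 2.2(1) and (5.4) would give $M^*_{ij}=0$, a contradiction. ∎

## 6. Conclusions

The equivalence of (1.1) and (1.2) follows from one second derivative along a cycle and one lower bound near a vertex, and it holds for all $\eta>\delta(A)/\sqrt2$. It does not extend to KKT points, and ADMM can stop at a fractional one however large $\eta$ is. When $\beta$ is large relative to the multipliers, the iterates do converge, but the first thresholding step already decides the support of the limit. An explanation of how the method reaches an assignment from a dense first iterate must therefore treat multipliers beyond this range.
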